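# Error Functionals for Which Forward Selection of Conditionally Independent Factors Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare forward selection of $r$ factors with exhaustive search when the factors are conditionally independent given a response with finitely many values. A set of factors is evaluated by its gain, i.e., the decrease of the minimal expected loss. The loss is arbitrary, provided that its Bayes envelope is continuous and not affine. For a binary response we determine, up to absolute constant factors, the worst-case ratio of the two gains over all $r$ and all such models. It is the reciprocal of a one-sided Muckenhoupt $A_1$ constant, which measures how far the loss is from being convex in the log-odds. For any number of response values, the worst-case ratio is positive if and only if the gain is subadditive up to a constant. For strictly concave envelopes we also give an explicit criterion for the ratio to be bounded away from zero near a given distribution of the response. No bounded loss admits a guarantee uniform in that distribution. For the MDR-EFE functional with the inverse-probability penalty, the worst-case ratio is exactly $1/r$ for a binary response. It is zero for a response with values $-m,\dots,m$, where $m\ge1$ and $r\ge2$.

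**Keywords:** feature selection; forward selection; suboptimal procedures; error functional; MDR-EFE method; naive Bayes model; Muckenhoupt weights

**MSC:** 62H30; 62C10; 68W25; 42B25

## 1. Introduction

A basic problem of feature selection is to choose, among $p$ observable factors, the $r$ that predict a random response best. For large $p$ one cannot compare all subsets. One therefore adds factors one at a time, always taking the factor that reduces the error most. It has been known since [1–3] that this forward selection can miss the best set even for conditionally independent factors; see also [4]. For dependent factors, the errors of the subsets can be ordered in any way compatible with inclusion [5].

Bulinski [6] studied forward selection within the MDR-EFE method (Multifactor Dimensionality Reduction with Error Function Estimation) of [7]. He proved that, in a regular model, the procedure based on estimated errors asymptotically selects the same factors as the "oracle" procedure based on the true errors. Two questions are left open at the end of [6]. How close is the result of the suboptimal procedure to the optimal one? What happens for other error functionals? We treat these questions together for the naive Bayes model, in which forward MDR-EFE selection was considered by Rakitko [8].

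Let us describe the model. The response $Y$ takes values in a set $\mathbb Y$ of cardinality $q\ge2$. We write $\Delta$ for the simplex of distributions on $\mathbb Y$, $e_y$ for its vertices and $\Delta^\circ$ for its relative interior. The law of $Y$ is $\pi\in\Delta^\circ$. The factors $X_i$, $i\in T=\{1,\dots,p\}$, take finitely many values and satisfy

$$\mathsf P(X_1=a_1,\dots,X_p=a_p\mid Y=y)=\prod_{i\in T}\mathsf P(X_i=a_i\mid Y=y). \tag{1}$$

A loss $\ell(y,z)$, where $z$ ranges over any set of predictions, defines the error functional $\mathsf E\,\ell(Y,f(X))$ and the concave *Bayes envelope* $H(x)=\inf_z\sum_yx_y\ell(y,z)$, $x\in\Delta$. **Throughout, $H$ is finite, continuous on $\Delta$ and not affine.**

For $U\subset T$, let $\pi_U$ be the conditional law of $Y$ given $X_U=(X_i)_{i\in U}$. The smallest error of a prediction based on $X_U$ is $\mathsf EH(\pi_U)$, so the *gain* of $U$ is

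$$g(U):=H(\pi)-\mathsf EH(\pi_U),$$

as in [9]. Forward selection starts from $S_0=\varnothing$ and obtains $S_k$ by adding to $S_{k-1}$ a new index that maximizes the gain. Put

$$\rho_r(H,\pi):=\inf\frac{g(S_r)}{\max_{\sharp U=r}g(U)},\qquad \rho(H,\pi):=\inf_{r\ge1}\rho_r(H,\pi),\qquad \rho(H):=\inf_{\pi\in\Delta^\circ}\rho(H,\pi). \tag{2}$$

The first infimum is over all $p\ge r$, all models (1) in which $Y$ has law $\pi$ and the denominator is positive, and all ways of breaking ties. Here $r$ is a budget. Unlike [6], we do not assume that some $r$ factors carry all the information about $Y$.

The closest earlier results give sufficient conditions for a guarantee. For the Shannon entropy the gain is submodular under (1) [10], so $\rho(H)\ge1-1/e$ by [11]. The same holds for the area under the ROC curve [12], a criterion of a different form. Submodularity of the value of information is studied in [13], and subadditivity of particular divergences in [14]. Das and Kempe [15] showed that a positive submodularity ratio suffices for a constant-factor guarantee. In the other direction, weak information can have zero marginal value [16], and this effect depends on the shape of $H$ at the prior [17]. To our knowledge, no necessary and sufficient condition on the loss was known.

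Our main goal is to find such a condition. For a binary response, Theorem 2 gives

$$\frac1{1000\,\kappa(H)}\le\rho(H)\le\frac{35}{\kappa(H)},$$

where $\kappa(H)\in[1,\infty]$ is the largest ratio of a secant slope of the loss to its tangent slope, on the log-odds scale and in the direction in which the loss decreases. Finiteness of $\kappa(H)$ is a one-sided form [18] of Muckenhoupt's condition $A_1$ [19]. For arbitrary $q$ and strictly concave $H$, Theorem 3 shows that a local $A_1$ condition along lines is necessary and sufficient for a guarantee that is uniform near a given $\pi$.

The article is organized as follows. Section 2 relates $\rho(H)$ to subadditivity of the gain. Sections 3 and 4 contain the two criteria. Section 5 treats bounded losses and the MDR-EFE functional. Section 6 contains concluding remarks, and Appendix A proves a moment inequality.

## 2. Subadditivity of the Gain

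We identify a factor $A$ with the family $(P_y)_{y\in\mathbb Y}$ of its conditional laws. Let $V(x;A_1,\dots,A_n)$ be the gain of conditionally independent factors $A_1,\dots,A_n$ when $Y$ has law $x\in\Delta$. We write $A^n$ for $n$ conditionally independent copies of $A$.

The function $V$ is continuous in $x$. By Jensen's inequality it is nonnegative, does not decrease when a factor is added, and is at most

$$V_*(x):=H(x)-\sum_yx_yH(e_y).$$

Since $H$ is not affine, $V_*>0$ on $\Delta^\circ$. Relation (1) implies

$$g(S\cup O)-g(S)=\mathsf E\,V\big(\pi_S;(X_i)_{i\in O\setminus S}\big),\qquad S,O\subset T. \tag{3}$$

The first lemma is a version of the standard argument of [11,15].

**Lemma 1.** *Suppose that, for some $C_1,C_2>0$ and all $S,O\subset T$,*

$$g(O)\le C_1g(S)+C_2\sum_{i\in O\setminus S}\big(g(S\cup\{i\})-g(S)\big). \tag{4}$$

*If each step of the selection comes within $2\zeta\ge0$ of the largest available increment, then*

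$$g(S_r)\ge\frac{\max_{\sharp O=r}g(O)}{C_1+C_2}-2r\zeta.$$

**Proof.** For $\sharp O=r$ and $k=0,\dots,r-1$, inequality (4) gives

$$g(O)\le C_1g(S_r)+C_2r\big(g(S_{k+1})-g(S_k)+2\zeta\big).$$

It remains to average over $k$. □

The next lemma turns any failure of subadditivity into a failure of forward selection.

**Lemma 2.** *For every $\pi\in\Delta^\circ$ and any factors $A_1,\dots,A_r$,*

$$\rho_r(H,\pi)\,V(\pi;A_1,\dots,A_r)\le r\max_iV(\pi;A_i). \tag{5}$$

**Proof.** Put $v=\max_iV(\pi;A_i)$. We may assume that $v<V_*(\pi)$ and $V(\pi;A_1,\dots,A_r)>0$. Choose numbers $1>\varepsilon_1>\dots>\varepsilon_r>v/V_*(\pi)$. Let the *decoy* $J_j$ equal $Y$ with probability $\varepsilon_j$ and a blank symbol otherwise, this choice being independent of everything else. Consider the model with factors $A_1,\dots,A_r,J_1,\dots,J_r$.

Suppose that $J_1,\dots,J_k$ have been selected. With probability $u_k=\prod_{j\le k}(1-\varepsilon_j)$ they are all blank, and the posterior is $\pi$. Otherwise the posterior is a vertex of $\Delta$, where all gains vanish. By (3), the increment of $A_i$ is at most $u_kv$, while that of $J_j$, $j>k$, is $u_k\varepsilon_jV_*(\pi)$.

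Hence the procedure selects $J_1,\dots,J_r$ without ties, and $g(S_r)\le V_*(\pi)\sum_j\varepsilon_j$. Letting all $\varepsilon_j$ tend to $v/V_*(\pi)$, we obtain (5). □

Let $\gamma(H)$ be the largest $\gamma\in[0,1]$ such that

$$\gamma\,V(x;A_1,\dots,A_n)\le\sum_{i=1}^nV(x;A_i) \tag{6}$$

for all $x\in\Delta^\circ$ and all finite families of factors. By continuity, (6) then holds on $\Delta$. Thus $\gamma(H)$ is a worst-case submodularity ratio in the sense of [15]. Its positivity is necessary as well as sufficient for a guarantee.

**Theorem 1.** *For every $q\ge2$,*

$$\frac{\gamma(H)}{1+\gamma(H)}\le\rho(H)\le\sqrt{8\gamma(H)}.$$

**Proof.** If $\gamma(H)>0$, then (3) and (6) give (4) with $C_1=1$ and $C_2=1/\gamma(H)$. Lemma 1 yields the left inequality.

Now let $\rho=\rho(H)>0$. Fix $x\in\Delta^\circ$ and $A_1,\dots,A_n$, and put $v_i=V(x;A_i)$. For $\eta>0$ let $n_i=\lfloor v_i/\eta\rfloor+1$. Replace $A_i$ by $n_i$ conditionally independent copies, each of which is observed with probability $1/n_i$ and is blank otherwise.

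Each new factor has gain $v_i/n_i\le\eta$, and there are at most $n+\sum_iv_i/\eta$ of them. Independently for different $i$, at least one copy of $A_i$ is observed with probability at least $1/2$. Let $I$ be a uniformly distributed subset of $\{1,\dots,n\}$ and $A_I=(A_i)_{i\in I}$. Monotonicity of $V$, Lemma 2 and the limit $\eta\to0$ give

$$\rho\,\mathsf EV(x;A_I)\le\sum_iv_i. \tag{7}$$

For two factors $B,B'$, inequality (7) implies $\rho V(x;B,B')\le4\big(V(x;B)+V(x;B')\big)$. Apply this to $B=A_I$ and $B'=A_{I^c}$, take expectations, and use (7) again. We get $\rho^2V(x;A_1,\dots,A_n)\le8\sum_iv_i$. □

## 3. Binary Response

Let $\mathbb Y=\{0,1\}$. We regard $H$ as a function of $s=\mathsf P(Y=1)$ and write $\theta=\log(s/(1-s))$. Let $\mu=-H''$, a nonnegative measure on $(0,1)$. We use the classical representation (see [20,21])

$$H(s)=sH(1)+(1-s)H(0)+\int_{(0,1)}\min\{s(1-t),\,t(1-s)\}\,\mu(dt). \tag{8}$$

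Let $a$ and $b$ be the images of the measures $(1-t)\mu(dt)$ and $t\mu(dt)$ under the map $t\mapsto\log(t/(1-t))$. Then $b(d\theta)=e^\theta a(d\theta)$. Put

$$\ell_1(\theta):=a((\theta,\infty)),\qquad \ell_0(\theta):=b((-\infty,\theta]).$$

The integral in (8) equals $s\ell_1(\theta)+(1-s)\ell_0(\theta)$. Up to an additive constant, $\ell_y(\theta)$ is the loss incurred, when $Y=y$, by the prediction that is optimal for log-odds $\theta$. The derivatives $a':=-\ell_1'$ and $b':=\ell_0'$ exist almost everywhere, and $b'(\theta)=e^\theta a'(\theta)$.

Define $\kappa(H)$ as the smallest $\kappa\ge1$ such that, for almost all $\theta$ and all $R>0$,

$$\ell_1(\theta)-\ell_1(\theta+R)\le\kappa R\,a'(\theta),\qquad \ell_0(\theta)-\ell_0(\theta-R)\le\kappa R\,b'(\theta). \tag{9}$$

If there is no such number, put $\kappa(H)=\infty$. If $\ell_0$ and $\ell_1$ are convex, then $\kappa(H)=1$.

**Theorem 2.** *For a binary response,*

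$$\frac1{1000\,\kappa(H)}\le\rho(H)\le\frac{35}{\kappa(H)}. \tag{10}$$

*In particular, forward selection has a constant-factor guarantee, uniformly over $r$ and all models (1), if and only if (9) holds with a finite $\kappa$.*

We first express the gain in a convenient form. Let a factor $A$ have laws $P$ and $Q$ given $Y=1$ and $Y=0$, respectively, and let $L=\log(P/Q)\in[-\infty,\infty]$. For $u\ge0$ put

$$k_A^+(u):=\mathsf E_P(1-e^{u-L})_+,\qquad k_A^-(u):=\mathsf E_Q(1-e^{u+L})_+.$$

Both functions are nonincreasing.

Consider the envelope $\min\{s(1-t),t(1-s)\}$, where $t$ has log-odds $\theta'$. If $t>s$, the gain of $A$ for this envelope is the sum over all outcomes of $\big(s(1-t)P-t(1-s)Q\big)_+$, which equals $s(1-t)k_A^+(\theta'-\theta)$. If $t\le s$, the gain is $t(1-s)k_A^-(\theta-\theta')$. Thus (8) gives

$$V(s;A)=s\int_{(\theta,\infty)}k_A^+(\theta'-\theta)\,a(d\theta')+(1-s)\int_{(-\infty,\theta]}k_A^-(\theta-\theta')\,b(d\theta'). \tag{11}$$

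Set $I_R^\pm(A):=\int_0^Rk_A^\pm(u)\,du$.

**Lemma 3.** *Let $A=(A_1,\dots,A_n)$ consist of conditionally independent factors, and let $R>0$ and $\tau=R\wedge1$. Then*

$$I_R^+(A)\le144\sum_{i=1}^n\big(I_R^+(A_i)+I_\tau^-(A_i)\big). \tag{12}$$

**Proof.** Put $\varphi_R(x)=(x_+\wedge R)(x_+\wedge1)$. For $0<x<\infty$, the function $u\mapsto1-e^{u-x}$ on $[0,x]$ lies between $(1-e^{-x})(1-u/x)$ and $1-e^{-x}$. Also $(x\wedge1)/2\le1-e^{-x}\le x\wedge1$. Hence

$$\tfrac14\varphi_R(x)\le\int_0^R(1-e^{u-x})_+\,du\le\varphi_R(x). \tag{13}$$

These inequalities are obvious for $x\le0$ and for $x=\infty$.

Let $P_i,Q_i,L_i$ correspond to $A_i$, and put

$$d_i=\mathsf E_{P_i}\varphi_R(L_i)+\mathsf E_{Q_i}\varphi_\tau(-L_i).$$

By (13), it suffices to show that $\mathsf E_P\varphi_R(L)\le36\sum_id_i$, where $L=\sum_iL_i$.

Below, expectations are taken under $P=\bigotimes_iP_i$, so that $L_i>-\infty$ almost surely. Let

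$$U_i=L_i\,\mathbb I\{|L_i|\le\tau\},\qquad W_i=L_i\,\mathbb I\{L_i>\tau\}.$$

Since $P_i\le Q_i$ where $L_i<0$, we have $\mathsf EU_i^2\le d_i$.

Next we use the inequality $x-1+e^{-x}\le x^2$ for $|x|\le1$ and the fact that $P_i-Q_i$ has total mass zero. Summing over the outcomes of $A_i$, we obtain

$$\mathsf EU_i\le\mathsf EU_i^2+\sum_{|L_i|\le\tau}(P_i-Q_i)\le d_i+\sum_{L_i<-\tau}(Q_i-P_i)\le\frac{2d_i}\tau.$$

In the last step, $Q_i-P_i\le Q_i(|L_i|\wedge1)=Q_i\varphi_\tau(-L_i)/\tau$ on $\{L_i<-\tau\}$.

Now $L\le\xi_1+\xi_2+\xi_3$, where

$$\xi_1=\sum_i(U_i-\mathsf EU_i),\qquad\xi_2=\Big(\sum_i\mathsf EU_i\Big)_+,\qquad\xi_3=\sum_iW_i.$$

The function $\varphi_R$ is nondecreasing and $\varphi_R(3x)\le9\varphi_R(x)$. Therefore $\varphi_R(L)\le9\sum_j\varphi_R(\xi_j)$.

Clearly $\varphi_R(\xi_1)\le\xi_1^2$ and $\varphi_R(\xi_2)\le\tau\xi_2$. For $x\ge\tau$ we have $\varphi_R(x)=\tau\big(x\wedge(R\vee1)\big)$, and so $\varphi_R(\xi_3)\le\sum_i\varphi_R(W_i)$. Consequently,

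$$\mathsf E\varphi_R(L)\le9(1+2+1)\sum_id_i.\qquad □$$

**Proof of Theorem 2.** In Steps 1–3 we assume that $\kappa=\kappa(H)<\infty$ and prove the left inequality in (10). Step 4 proves the right one.

*Step 1.* We check that $a$, and hence $b$, is absolutely continuous. For $h>0$ and almost all $\theta\in(x-h,x)$, condition (9) gives $a((x,x+h])\le2\kappa h\,a'(\theta)$. Averaging over $\theta$, we get

$$a((x,x+h])\le2\kappa\int_{x-h}^xa'(\theta)\,d\theta.$$

Divide an interval $(x,x']$ into equal parts, sum these inequalities and let $h\to0$. This yields $a((x,x'])\le2\kappa\int_x^{x'}a'$, as required.

Fix $s\in(0,1)$ and put $\alpha(u)=s\,a'(\theta+u)$ and $\beta(u)=(1-s)\,b'(\theta-u)$ for $u>0$. Then (11) becomes

$$V(s;A)=\int_0^\infty\alpha k_A^+\,du+\int_0^\infty\beta k_A^-\,du. \tag{14}$$

*Step 2.* We replace $\alpha$ by its level function in the sense of Halperin [22]. The function $F(R)=\int_0^R\alpha$ is continuous, nondecreasing and bounded. Let $\bar F$ be its least concave majorant on $[0,\infty)$, and let $\bar\alpha$ be the right derivative of $\bar F$. Then $\bar\alpha$ is nonincreasing, tends to zero at infinity, and satisfies $\bar F(R)=\int_0^R\bar\alpha$. We claim that

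$$\bar\alpha\le\kappa\alpha\ \text{ a.e. on }(0,\infty),\qquad\bar\alpha\le2e\kappa\beta\ \text{ a.e. on }(0,1). \tag{15}$$

Observe first that

$$F(R)\le\bar F(u)+M(R-u)\ \text{ for all }R\ge u\quad\Longrightarrow\quad\bar\alpha(u)\le M. \tag{16}$$

Indeed, suppose that $\bar\alpha(u)>M$. Continuing $\bar F$ beyond $u$ linearly with slope $M$ gives a concave majorant of $F$ that is smaller than $\bar F$ just to the right of $u$. This is impossible.

Condition (9) at the point $\theta+u$ gives the hypothesis of (16) with $M=\kappa\alpha(u)$. This proves the first inequality in (15).

For the second, let $0<u<1$ and $R\ge u$. Condition (9) at $\theta-u$ and the identity $se^{-\theta}=1-s$ give

$$F(R)\le s\,a((\theta-u,\theta+R])\le2\kappa R\,s\,a'(\theta-u)=2\kappa R\,e^u\beta(u)\le MR,$$

where now $M=2e\kappa\beta(u)$. If $\bar\alpha(u)>M$, then $\bar F(u)\ge Mu$ by concavity. The hypothesis of (16) then holds, which is a contradiction. Thus (15) is proved.

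*Step 3.* Let $A=(A_1,\dots,A_n)$, and let $\nu$ be the measure on $(0,\infty)$ with $\nu((u,\infty))=\bar\alpha(u)$. Since $k_A^+$ is nonnegative and nonincreasing and $F\le\bar F$,

$$\int_0^\infty\alpha k_A^+\,du\le\int_0^\infty\bar\alpha k_A^+\,du=\int I_R^+(A)\,\nu(dR).$$

By Lemma 3, Tonelli's theorem and (15), the right-hand side is at most

$$144\sum_i\Big(\int_0^\infty\bar\alpha k_{A_i}^+\,du+\int_0^1\bar\alpha k_{A_i}^-\,du\Big)\le144\kappa\sum_i\Big(\int_0^\infty\alpha k_{A_i}^+\,du+2e\int_0^\infty\beta k_{A_i}^-\,du\Big).$$

Interchanging the two values of $Y$ gives the corresponding bound for $\int\beta k_A^-$. Adding the two bounds and using (14), we get

$$V(s;A_1,\dots,A_n)\le144(1+2e)\,\kappa\sum_iV(s;A_i).$$

Hence $\gamma(H)\ge1/(927\kappa)$, and Theorem 1 yields $\rho(H)\ge1/(1000\kappa)$.

*Step 4.* Assume that $\rho=\rho(H)>0$, with no assumption on $\kappa(H)$. Let $\ell_0$ and $\ell_1$ be differentiable at $\theta$, with $b'(\theta)=e^\theta a'(\theta)$. Let $A_\varepsilon$ be the binary factor with $L=\pm\varepsilon$. For this factor,

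$$k^\pm(u)=\frac{(e^\varepsilon-e^u)_+}{1+e^\varepsilon}\le\big(\tfrac12+o(1)\big)(\varepsilon-u)_+,\qquad\varepsilon\to0,$$

uniformly in $u\ge0$. Since $(1-s)b'(\theta)=s\,a'(\theta)$, formula (11) gives

$$V(s;A_\varepsilon)\le\tfrac12\,s\,a'(\theta)\,\varepsilon^2+o(\varepsilon^2).$$

Fix $R,v>0$ and take $n=\lceil v/\varepsilon^2\rceil$ copies of $A_\varepsilon$. By (11),

$$V(s;A_\varepsilon^n)\ge s\,k^+_{A_\varepsilon^n}(R)\,\big(\ell_1(\theta)-\ell_1(\theta+R)\big).$$

Given $Y=1$, the log-likelihood ratio of $A_\varepsilon^n$ converges in law to $v/2+\sqrt v\,Z$, where $Z\sim N(0,1)$. Therefore Lemma 2 gives, in the limit,

$$\rho\,\big(\ell_1(\theta)-\ell_1(\theta+R)\big)\,\mathsf E\big(1-e^{R-v/2-\sqrt vZ}\big)_+\le\tfrac v2\,a'(\theta). \tag{17}$$

For $R\le1$ take $v=R^2$. The expectation in (17) is then at least $\mathsf P(Z\ge2)(1-e^{-R})\ge R/70$. For $R>1$ take $v=4R$. The expectation is then at least $(1-e^{-1})/2$.

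In both cases the first inequality in (9) holds with $\kappa=35/\rho$. The second follows by symmetry. □

We note a consequence of (9) that will be used again.

**Corollary 1.** *For a binary response, $\rho(H)>0$ implies that both $\ell_0$ and $\ell_1$ are unbounded.*

**Proof.** Choose $\theta_0$ with $c=a((\theta_0,\theta_0+1])>0$. By Theorem 2, condition (9) holds with some finite $\kappa$. Hence $a'(\theta)\ge c/(\kappa(\theta_0+1-\theta))$ for almost all $\theta<\theta_0$. This function is not integrable at $-\infty$, so $\ell_1$ is unbounded. The argument for $\ell_0$ is symmetric. □

As an example, consider the beta family of [21],

$$-H''(s)=s^{\lambda_1-1}(1-s)^{\lambda_0-1},\qquad\lambda_0,\lambda_1>-1.$$

Here $a'=s^{\lambda_1}(1-s)^{\lambda_0+1}$ and $b'=s^{\lambda_1+1}(1-s)^{\lambda_0}$. If $\lambda_0,\lambda_1\le0$, both losses are convex in $\theta$. Otherwise one of them is bounded. Thus $\rho(H)>0$ exactly when $\lambda_0\le0$ and $\lambda_1\le0$. The exponential loss ($\lambda_0=\lambda_1=-1/2$) lies inside this region, the logarithmic loss ($\lambda_0=\lambda_1=0$) lies on its boundary, and the Gini index ($\lambda_0=\lambda_1=1$) lies outside.

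## 4. Non-Binary Response

Now let $q\ge2$ be arbitrary. Let $\mathbb V=\{z\in\mathbb R^{\mathbb Y}:\sum_yz_y=0\}$, with the Euclidean norm $|\cdot|$. For $z\in\mathbb V$ and $x\pm z\in\Delta$ put

$$\delta(x,z):=2H(x)-H(x+z)-H(x-z).$$

**Theorem 3.** *Let $H$ be strictly concave in $\Delta^\circ$, and let $\pi^0\in\Delta^\circ$. The following statements are equivalent.*

*(i) The function $\pi\mapsto\rho(H,\pi)$ is bounded away from zero in a neighborhood of $\pi^0$.*

*(ii) There exist $\eta_0>0$ and $\kappa<\infty$ such that*

$$\delta(x,z)\le\kappa\,t^{-2}\,\delta(x,tz)\qquad\text{whenever }|x-\pi^0|\le\eta_0,\ |z|\le\eta_0,\ 0<t\le1. \tag{18}$$

The quantity $\delta(x,z)$ is the integral of the second derivative of $-H$ along a line against a triangular kernel. So, up to the constant and the size of the neighborhood, (18) says that averages of this derivative over intervals are bounded by a constant times its essential infimum on them. This is the condition $A_1$, required uniformly over all lines near $\pi^0$.

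Condition (18) holds if $H$ is twice continuously differentiable near $\pi^0$ and its Hessian at $\pi^0$ is negative definite on $\mathbb V$. Smoothness is not necessary, however. For $q=2$, $H(s)=-|s-1/2|^\lambda$ with $\lambda>1$, and $\pi^0=(1/2,1/2)$, the condition holds exactly when $\lambda\le2$.

We need the following inequality of the kind familiar from the theory of type 2 spaces [23]. It is proved in Appendix A.

**Lemma 4.** *Let $N$ be an even convex function on $\mathbb R^d$ with $N(0)=0$ and $N(z)>0$ for $z\ne0$. Suppose that $N(\lambda z)\le K\lambda^2N(z)$ for all $z$ and all $\lambda\ge1$. Then any independent centered random vectors $Z_1,\dots,Z_n$ with finitely many values satisfy*

$$\mathsf EN\Big(\sum_iZ_i\Big)\le4K(1+dK^2)\sum_i\mathsf EN(Z_i).$$

**Proof of Theorem 3.** Put $G=-H$ and $B_j=\{\pi^0+z:z\in\mathbb V,\ |z|\le j\eta\}$. Choose $\eta>0$ so that $B_8\subset\Delta^\circ$. When (ii) is assumed, we also require $4\eta\le\eta_0$. When (i) is assumed, we also require that $\rho(H,\cdot)$ be bounded away from zero on $B_2$.

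Positive constants $c,C$ may depend on $H$, $\pi^0$, $\eta$ and the constants in the assumed statement. They do not depend on the factors or on the point $x\in B_2$.

*Step 1.* Choose a subgradient $w_x$ of $G$ at $x$ and put

$$D_x(z)=G(x+z)-G(x)-\langle w_x,z\rangle\ge0.$$

If $x+Z$ is the posterior produced by a factor $A$ from the prior $x$, then $\mathsf EZ=0$ and $V(x;A)=\mathsf ED_x(Z)$.

We have $D_x(z)\ge\delta(x+z/2,z/2)$. By strict concavity and compactness, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that

$$D_x(z)\ge c_\varepsilon\qquad\text{if }x\in B_2,\ x+z\in\Delta,\ |z|\ge\varepsilon. \tag{19}$$

Let $\widetilde G$ be the supremum of the supporting affine functions of $G$ at the points of $B_6$. It is convex and Lipschitz on $\pi^0+\mathbb V$, and it coincides with $G$ on $B_6$. Put

$$N_x(z)=\widetilde G(x+z)+\widetilde G(x-z)-2G(x).$$

This function is even and convex on $\mathbb V$, satisfies $N_x(z)\le C|z|$, and equals $\delta(x,z)$ for $|z|\le4\eta$.

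*Step 2.* We linearize Bayes' formula. Given $A_1,\dots,A_n$, let $Z_1,\dots,Z_n$ be *independent* vectors, where $x+Z_i$ has the law of the posterior produced by $A_i$ alone. Put $\Sigma=\sum_iZ_i$ and $h=\sum_i\mathsf E|Z_i|^2$. We claim that

$$\Big|V(x;A_1,\dots,A_n)-\big(\mathsf E\widetilde G(x+\Sigma)-G(x)\big)\Big|\le Ch. \tag{20}$$

For $h>1$ this is clear, since the two terms are bounded by $C$ and $C\sqrt h$. Let $h\le1$.

Extend $G$ to the nonnegative orthant by homogeneity of degree one; the extension is convex. The conditional law of $A_i$ given $Y=y$ has density $1+Z_{i,y}/x_y$ with respect to the marginal law of $A_i$. Passing to the product of the marginal laws, we obtain

$$V(x;A_1,\dots,A_n)=\mathsf EG(W)-G(x),\qquad W_y=x_y\prod_i\big(1+Z_{i,y}/x_y\big).$$

Write $W=x+\Sigma+\Gamma$, and put $h_y=\sum_i\mathsf EZ_{i,y}^2/x_y^2\le Ch$. The terms in the expansion of the product are orthogonal, so

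$$\mathsf E\Gamma_y^2\le x_y^2\big(e^{h_y}-1-h_y\big)\le Ch^2.$$

Hence $\mathsf E|\Gamma|\le Ch$. Furthermore,

$$|G(W)-\widetilde G(x+\Sigma)|\le C\big(|\Gamma|+|\Sigma|^2\big). \tag{21}$$

Indeed, if $|\Sigma|\le\eta$ and $|\Gamma|\le\eta$, then $\widetilde G(x+\Sigma)=G(x+\Sigma)$. Both $W$ and $x+\Sigma$ then lie in a fixed compact convex subset of the open orthant, on which $G$ is Lipschitz. Otherwise both terms on the left are at most $C(1+|\Sigma|+|\Gamma|)$ in absolute value, and this is at most $C(|\Gamma|+|\Sigma|^2)$.

Since $\mathsf E|\Sigma|^2=h$, inequality (21) implies (20).

*Step 3: (ii) implies (i).* By (18) and (19), $N_x(z)\ge c|z|^2$ for $|z|\le\eta$. By convexity, $N_x(z)\ge c|z|$ for $|z|\ge\eta$. It follows that

$$N_x(\lambda z)\le C\lambda^2N_x(z),\qquad z\in\mathbb V,\ \lambda\ge1. \tag{22}$$

For $|\lambda z|\le\eta$ this is (18). For $|\lambda z|>\eta$ it follows from $N_x(\lambda z)\le C\lambda|z|$ and the two lower bounds just obtained.

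Next we show that

$$|z|^2\le CN_x(z),\qquad N_x(z)\le CD_x(z)\qquad\text{if }x+z\in\Delta. \tag{23}$$

The first inequality follows from the same lower bounds, since $\Delta$ is bounded. For $|z|>\eta$, the second follows from (19). For $|z|\le\eta$, convexity of $D_x$ and (18) at the point $x+z/2$ give

$$\begin{aligned}N_x(z)=D_x(z)+D_x(-z)&\le D_x(2z)+D_x(-z)-2D_x(z/2)\\&=\delta(x+z/2,3z/2)\le9\kappa\,\delta(x+z/2,z/2)\le9\kappa D_x(z).\end{aligned}$$

By Jensen's inequality, $\mathsf E\widetilde G(x+\Sigma)-G(x)\le\mathsf EN_x(\Sigma)$. Combining (20), Lemma 4, (22) and (23), we get

$$V(x;A_1,\dots,A_n)\le C\sum_iV(x;A_i),\qquad x\in B_2. \tag{24}$$

Now consider any model with $\pi\in B_1$. Since $g(S)=\mathsf ED_\pi(\pi_S-\pi)$, inequality (19) gives $\mathsf P(\pi_S\notin B_2)\le g(S)/c_\eta$.

In formula (3), apply (24) on the event $\{\pi_S\in B_2\}$ and the bound $V\le2\max|H|$ on its complement. This gives

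$$g(O)\le g(S\cup O)\le Cg(S)+C\sum_{i\in O\setminus S}\big(g(S\cup\{i\})-g(S)\big).$$

Lemma 1 shows that $\rho(H,\pi)\ge c$ on $B_1$.

*Step 4: (i) implies (ii).* For $x\in B_2$ and $0<|z|\le\eta$, let $A_z$ be the factor with $P_y(\pm1)=(1\pm z_y/x_y)/2$. It produces the posteriors $x\pm z$ with equal probabilities, so $V(x;A_z)=\delta(x,z)/2$. By (i) and Lemma 2,

$$V(x;A_z^n)\le Cn\,\delta(x,z),\qquad n\ge1. \tag{25}$$

We first deduce that

$$\delta(x,z)\ge c|z|^2. \tag{26}$$

As the coordinates of $z$ sum to zero, there are $y,y'$ with $z_y/x_y-z_{y'}/x_{y'}\ge|z|/\sqrt q$. Take $n=\lceil16q/|z|^2\rceil$. Chebyshev's inequality for the sample mean shows that the laws of $A_z^n$ given $y$ and given $y'$ are at total variation distance at least $1/2$.

If $x+Z$ is the posterior produced by $A_z^n$, this means that $\mathsf E|Z_y/x_y-Z_{y'}/x_{y'}|\ge1$. Since $Z$ is bounded, (19) gives $V(x;A_z^n)\ge c$. Now (26) follows from (25).

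Finally, let $0<t\le1$ and take $n=\lceil4/t^2\rceil$ copies of $A_{tz}$. In the notation of Step 2, $h\le5|z|^2$ and $\Sigma=t\xi z$, where $\xi$ is a sum of $n$ independent symmetric signs. The Paley–Zygmund inequality gives

$$\mathsf P(t|\xi|\ge1)\ge\mathsf P(\xi^2\ge n/4)\ge3/16.$$

As $\Sigma$ is symmetric and $N_x$ is nondecreasing along rays,

$$\mathsf E\widetilde G(x+\Sigma)-G(x)=\tfrac12\mathsf EN_x(\Sigma)\ge\tfrac3{32}\,\delta(x,z).$$

Using (20), and then (25) and (26) with $tz$ in place of $z$, we obtain

$$\delta(x,z)\le CV(x;A_{tz}^n)+C|z|^2\le Ct^{-2}\delta(x,tz).$$

Thus (18) holds with $\eta_0=\eta$. □

## 5. Bounded Losses and the MDR-EFE Functional

By Theorem 3, the Gini index $H(x)=1-\sum_yx_y^2$ has a guarantee that is uniform on compact subsets of $\Delta^\circ$. The next result shows that this guarantee cannot be uniform on all of $\Delta^\circ$.

**Corollary 2.** *Let $q\ge2$. If $H$ is Lipschitz, in particular if the loss $\ell$ is bounded, then $\rho(H)=0$.*

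**Proof.** For $x\ne e_y$, let $x^{(y)}$ be the law $x$ conditioned on $\{Y\ne y\}$. Suppose that $H$ is affine on the segment $[e_y,x^{(y)}]$ for every $x\in\Delta^\circ$ and every $y$. By continuity,

$$H(x)=x_yH(e_y)+(1-x_y)H(x^{(y)})$$

for all $x\in\Delta\setminus\{e_y\}$. Iterating this identity shows that $H$ is affine, which we have excluded.

Hence the restriction $H_0$ of $H$ to one of these segments is not affine. Take a prior in the interior of that segment, and factors whose conditional laws depend only on $\mathbb I\{Y=y\}$. They form a binary model (1) with envelope $H_0$, and every binary model arises in this way. Thus $\rho(H)\le\rho(H_0)$.

Since $H_0$ is Lipschitz, the measure $-H_0''$ is finite and the corresponding losses $\ell_0,\ell_1$ are bounded. Corollary 1 gives $\rho(H_0)=0$. □

The functional used in [6] is

$$\mathsf{Err}(f)=\mathsf E\,|Y-f(X)|\,\psi(Y),\qquad\psi(y)=1/\mathsf P(Y=y). \tag{27}$$

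Its penalty depends on $\pi$, so Corollary 2 does not settle this case. Denote its envelope by $H_\pi$. The minimal error for a set $U$ is

$$\sum_a\min_z\sum_y|y-z|\,\mathsf P(X_U=a\mid Y=y).$$

**Theorem 4.** *Consider the functional (27) and any $\pi\in\Delta^\circ$.*

*(a) If $\mathbb Y=\{-1,1\}$, then $\rho_r(H_\pi,\pi)=1/r$ for all $r\ge1$.*

*(b) If $\mathbb Y=\{-m,\dots,m\}$ with $m\ge1$, then $\rho_r(H_\pi,\pi)=0$ for all $r\ge2$.*

*In both cases the infimum is approached by models in which forward selection meets no ties.*

**Proof.** (a) Here $g(U)$ is twice the total variation distance between the two conditional laws of $X_U$. This distance is subadditive for product measures. Hence $g(U)\le r\,g(S_1)\le r\,g(S_r)$ whenever $\sharp U=r$.

For the reverse bound, take $0<t'<t<1$ and the following factors.

- The binary factor $B$ equals $1$ with probability $t$ if $Y=1$, and never if $Y=-1$.
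- Each of the binary factors $A_1,\dots,A_r$ equals $1$ with probability $t'$ if $Y=-1$, and never if $Y=1$.
- There are $r-1$ decoys as in Lemma 2, with distinct probabilities $\varepsilon_j\in(0,t)$.

The first step selects $B$, whose gain is $2t$. The two conditional laws of $(B,A_i)$ overlap only at $(0,0)$, so the gain of this pair is also $2t$. Consequently, after $B$ and any decoys have been selected, the increment of $A_i$ is zero. The increments of the remaining decoys are positive and distinct.

Thus $g(S_r)\le2t+2\sum_j\varepsilon_j$, whereas $A_1,\dots,A_r$ together have gain $2\big(1-(1-t')^r\big)$. Let $\varepsilon_j\to0$ and $t'\to t$, and then let $t\to0$. The ratio of these two quantities tends to $1/r$.

(b) Let $A$ equal $1$ with probability $1/2$ if $Y>0$, and with probability $m/(2m+2)$ if $Y\le0$. Otherwise let $A=0$.

For an outcome with conditional probabilities $w_y$, the prediction $z=0$ is optimal if and only if

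$$\sum_{y>0}w_y\le\sum_{y\le0}w_y\qquad\text{and}\qquad\sum_{y<0}w_y\le\sum_{y\ge0}w_y.$$

Direct substitution shows that both inequalities hold for each outcome of $A$. Hence $V(\pi;A)=0$.

For the outcome $(1,1)$ of $A^2$ the first inequality fails, because $m/4>m^2/(4(m+1))$. Hence $V(\pi;A^r)>0$ for $r\ge2$. The construction of Lemma 2 completes the proof. □

In the binary case, therefore, the steps after the first add nothing to the worst-case guarantee. Take $t=r^{-1/2}$, $t'=t/2$ and sufficiently small $\varepsilon_j$ in the above example. As $r\to\infty$, the optimal error tends to zero, while the error of forward selection tends to that of a constant prediction.

## 6. Concluding Remarks

For conditionally independent factors, the quality of forward selection is governed by the curvature of the error functional. By (8), every binary functional is a mixture of classification errors with different penalties. A single penalty, as in the MDR-EFE method, gives no constant-factor guarantee. Theorem 2 describes exactly which mixtures give one.

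The positive results are stable under estimation. Suppose that the errors of all sets of at most $r$ factors are estimated within $\zeta$. By Lemma 1, the lower bounds for $g(S_r)$ proved above then decrease by at most $2r\zeta$. The uniqueness of minimizers assumed in [6] is not needed for this.

Several questions remain open. For $q\ge3$, our explicit criterion is local and assumes strict concavity; uniformly over $\Delta^\circ$ we have only the equivalence in Theorem 1. We have not characterized the functionals that have a guarantee at one isolated value of $\pi$. The constants in (10) were not optimized. Finally, all the guarantees rely on (1), and the counterexamples contain more than $r$ informative factors.

## Appendix A. Proof of Lemma 4

Let $(Z_i')$ be an independent copy of $(Z_i)$, and let $\varepsilon_i$ be independent symmetric signs, independent of both families. Jensen's inequality, symmetry and convexity give

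$$\mathsf EN\Big(\sum_iZ_i\Big)\le\mathsf EN\Big(\sum_i\varepsilon_i(Z_i-Z_i')\Big)\le\mathsf EN\Big(2\sum_i\varepsilon_iZ_i\Big)\le4K\,\mathsf EN\Big(\sum_i\varepsilon_iZ_i\Big).$$

Condition on $Z_i=z_i$ and put $\sigma=\sum_iN(z_i)$. We may assume that $\sigma>0$. The set $\{N\le\sigma\}$ is the unit ball of a norm $\|\cdot\|$, and $N=\sigma$ on its boundary.

Each $z_i$ lies in this ball. The growth condition therefore gives $\sigma\|z_i\|^2\le KN(z_i)$, whence $\sum_i\|z_i\|^2\le K$. It also gives $N(z)\le\sigma(1+K\|z\|^2)$ for all $z$.

By John's theorem, there is a Euclidean norm $|\cdot|_*$ with $|z|_*\le\|z\|\le\sqrt d\,|z|_*$. Hence

$$\mathsf E\Big\|\sum_i\varepsilon_iz_i\Big\|^2\le d\sum_i\|z_i\|^2\le dK,\qquad\text{and so}\qquad\mathsf EN\Big(\sum_i\varepsilon_iz_i\Big)\le(1+dK^2)\,\sigma.$$

Taking the expectation over $(Z_i)$ completes the proof. □
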